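# On the Limits of Convergence of a Coordinate-Wise Self-Adaptive Evolution Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeLaurentis, Ferguson and Hart analyzed a one-dimensional $(1,\lambda)$-ES whose step length is multiplied by $\gamma$, $1$ or $1/\gamma$, where $1/2<\gamma<1$. We ask how far their convergence theory extends when this ES is applied to one coordinate at a time. We prove that, with enough offspring, it converges almost surely on every strictly convex $C^2$ function with a minimizer whose curvature along each coordinate varies by a factor less than $1/\gamma$. This holds for any order that visits every coordinate infinitely often, and the population needed depends on neither dimension nor condition number. Two examples limit further improvement. First, for every factor above $1/\gamma$ there is a smooth, strongly convex function on which the ES that enumerates its offspring cycles under a periodic order. Second, under the uniformly random order with unit initial step lengths, a single strongly convex $C^\infty$ function, of unbounded curvature, defeats all large population sizes. From suitable starting points the iterates tend to infinity with probability arbitrarily close to one.

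## 1 INTRODUCTION

An implicitly self-adaptive evolution strategy (ES) has no explicit rule for its step length: a step length survives when the point it produced is selected. DeLaurentis, Ferguson and Hart [5] made this process tractable by allowing only six possible offspring, and they developed a convergence theory for symmetric unimodal functions of one variable. They expected their method to carry over to several variables, perhaps under further assumptions on the objective. Hart and DeLaurentis [7] then treated separable functions by searching along one randomly chosen coordinate in each iteration.

In this paper we consider the coordinate-wise ES without separability. Each iteration on a convex function is an iteration on a unimodal function of one variable, so one might expect convexity and a large population to be enough. We show that they are not. A non-elitist ES must sometimes move uphill, and the other coordinates can change the landscape before that move is undone.

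The relevant quantity is the factor $\kappa$ by which a second derivative $\partial_i^2f$ varies from place to place. We prove three results.

1. If $\kappa<1/\gamma$, a large population gives almost sure convergence for every order that neglects no coordinate (Theorem 1). This covers all positive definite quadratics with one population size.
2. The constant $1/\gamma$ in that theorem cannot be increased. The counterexample is strongly convex with Lipschitz gradient, and it uses a periodic order and enumeration of the six offspring (Theorem 2).
3. If $\kappa$ is unrestricted, then the randomly ordered ES can diverge to infinity on one fixed strongly convex function, for every large population size (Theorem 3).

## 2 BACKGROUND

Most later convergence theory concerns Gaussian mutations. Auger [2] analyzed the self-adaptive $(1,\lambda)$-ES through a normalized Markov chain. Toure, Auger and Hansen [12] applied this approach to step-size adaptive ESs on scaling-invariant functions, and Gissler [6] extended it to neighborhoods of nondegenerate minima. The elitist $(1+1)$-ES converges linearly on strongly convex functions with Lipschitz gradient [9]. None of these results covers the discrete coordinate-wise ES. To our knowledge, the separable case [7] is the only one that has been settled.

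Negative results for related methods often rest on a collapse of the step length. Rudolph [11] exhibits premature convergence on a multimodal function, as does Theorem 3 of [5]. Huang and Zhang [8] show that probabilistic direct search can stall on convex functions when it samples too few directions. Our examples are convex, their step lengths do not collapse, and they persist when every possible offspring is evaluated.

Our cycling example is in the tradition of Powell's examples for coordinate descent [10], which are nonconvex, and Audet's examples for pattern search [1]. We take from [5] the idea of a super-martingale that combines position and step length. Potentials that add a squared step length to the objective are also familiar from stochastic trust-region methods [3].

## 3 ANALYSIS OF A COORDINATE-WISE ES

### 3.1 OVERVIEW

Fix $1/2<\gamma<1$. Figure 1 describes Algorithm C, which for $n=1$ is Algorithm A of [5]. The variables $D_j$ take the values $\gamma,1,1/\gamma$ with positive probabilities $\nu=(\nu_1,\nu_2,\nu_3)$, the $B_j$ are uniform on $\{-1,1\}$, and all are independent. Ties are broken arbitrarily.

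> Given $x\in\mathbf R^n$ and $\sigma\in(0,\infty)^n$, repeat:
>
> 1. Choose a coordinate $i$.
> 2. For $j=1,\dots,\lambda$, set $s_j=\sigma_iD_jB_j$.
> 3. Let $j$ minimize $f(x+s_je_i)$.
> 4. Set $x\leftarrow x+s_je_i$ and $\sigma_i\leftarrow|s_j|$.

*Figure 1: Algorithm C, a self-adaptive $(1,\lambda)$-ES with one step length per coordinate.*

We write $x_t$ for the point after $t$ iterations. A move is a *contraction*, a *neutral move* or an *expansion* when the selected $D_j$ is $\gamma$, $1$ or $1/\gamma$ respectively. An iteration is *complete* if all six candidates are generated. Independently of the past and of $i$, it is incomplete with probability
$$q\le 6\left(1-\tfrac12\min\nu_j\right)^\lambda .$$
We write $\lambda=\infty$ for the variant that enumerates the six candidates, so that $q=0$. As observed in [5], enumeration is the natural choice once $\lambda\ge6$.

An order of coordinates is *admissible* if each coordinate is chosen before that iteration's offspring are drawn, and almost surely every coordinate is chosen infinitely often. In the *random order* the choices are independent and uniform.

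**Assumption 1** *The function $f\in C^2(\mathbf R^n)$ is strictly convex and has a minimizer $x^*$, and there are $\mu_i>0$ such that $\mu_i\le\partial_i^2f(x)\le\kappa\mu_i$ for all $x$ and $i$.*

Every positive definite quadratic satisfies Assumption 1 with $\kappa=1$.

The analysis in [5] uses $|x|+W_\gamma\sigma$, where $W_\gamma=(3\gamma+1)/(4(1-\gamma))$. We do not rely on its Lemma 1, because that inequality, as printed, fails at some states. For $f(x)=x^2$, $\gamma=0.55$, $x=1.42$ and $\sigma=1$, the best candidate raises this potential from about $2.89$ to about $3.07$. We use squared step lengths instead. Since the algorithm sees only ranks, Theorem 1 recovers the convergence claimed in [5] for large $\lambda$ on symmetric, strictly unimodal functions.

### 3.2 ANALYSIS

Only a contraction can move uphill, and its cost is controlled by the largest curvature. An expansion gains an amount controlled by the smallest curvature. The following lemma balances the two.

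**Lemma 1** *Let $1\le\kappa<1/\gamma$, and fix $w$ with $\kappa\gamma^2<2w(1-\gamma^2)<\gamma$. There are $c,C,q_0>0$, depending only on $\gamma,\kappa,w$, with the following property. Let $0<\mu\le\varphi''\le\kappa\mu$ on $\mathbf R$ and let $\sigma>0$. For $s\in S=\{\pm\gamma\sigma,\pm\sigma,\pm\sigma/\gamma\}$ put*
$$\Delta(s)=\varphi(s)-\varphi(0)+w\mu(s^2-\sigma^2),\qquad X=\mu\sigma^2+\sigma|\varphi'(0)|.$$
*Then $|\Delta(s)|\le CX$. If $\varphi(s)\le\min_S\varphi+\zeta$, then $\Delta(s)\le-2cX+C\zeta$. If a random $s\in S$ meets this condition with probability at least $1-q_0$, then $E\Delta(s)\le-cX+C\zeta$.*

**Proof.** Rescale so that $\mu=\sigma=1$. The first bound follows from Taylor's theorem. For the second, suppose first that $|s|=\gamma$. Comparing $\varphi(s)$ with the average of $\varphi(\pm\gamma)$ gives
$$\Delta(s)\le\kappa\gamma^2/2-w(1-\gamma^2)+\zeta .$$
Otherwise $\gamma s\in S$, and strong convexity gives
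$$\varphi(s)-\zeta\le\varphi(\gamma s)\le\gamma\varphi(s)+(1-\gamma)\varphi(0)-\gamma(1-\gamma)s^2/2 .$$
Thus $\varphi(s)-\varphi(0)\le-\gamma s^2/2+\zeta/(1-\gamma)$. Apart from the term in $\zeta$, this bounds $\Delta(s)$ by $-\gamma/2$ when $|s|=1$, and by $(2w(1-\gamma^2)-\gamma)/(2\gamma^2)$ when $|s|=1/\gamma$. In all cases $\Delta(s)\le-c'+\zeta/(1-\gamma)$ for a constant $c'>0$.

Comparison with the contraction in the downhill direction also gives $\Delta(s)\le-\gamma|\varphi'(0)|+C'+\zeta$ for a constant $C'$. A convex combination of these two estimates, with small weight on the latter, proves the second bound. The third follows from the first two. ∎

**Theorem 1** *Let $\kappa<1/\gamma$. There is a finite $\lambda_0$, depending only on $\gamma$, $\kappa$ and $\nu$, such that the following holds for $\lambda_0\le\lambda\le\infty$. If $f$ satisfies Assumption 1, then $x_t\to x^*$ almost surely, for every admissible order and all initial values.*

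**Proof.** Choose $\lambda_0$ so that $q\le\min(q_0,1/3)$. By Lemma 1,
$$Z=f(x)-f(x^*)+w\sum_i\mu_i\sigma_i^2$$
is a nonnegative super-martingale. Given the past and the coordinate $i$, it decreases in expectation by at least $cX_t$, where $X_t=\mu_i\sigma_i^2+\sigma_i|\partial_if(x_t)|$. Hence, almost surely, $Z$ converges and $\sum_tX_t<\infty$. It follows that all step lengths tend to zero, that $f(x_t)$ converges, and that $x_t$ is bounded.

Let $y$ be a limit point, and suppose that $J=\{i:\partial_if(y)\ne0\}$ is nonempty. Choose $\delta,\eta>0$ so that $|\partial_if|\ge\eta$ within distance $2\delta$ of $y$ for all $i\in J$.

We claim that $x_t$ eventually stays within distance $\delta$ of $y$. If not, take times at which $x_t$ tends to $y$, and follow the path from each of them to its first exit from this ball. The exit points have a limit point $y'$ with $|y'-y|=\delta$ and $f(y')=f(y)$. Inside the ball, a move in a coordinate of $J$ has length at most $X_t/(\gamma\eta)$. These lengths are summable, so $y'_i=y_i$ for $i\in J$. Then $\nabla f(y)\cdot(y'-y)=0$, and strict convexity gives $f(y')>f(y)$, a contradiction.

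Consequently, for $i\in J$, the function $f$ is eventually strictly monotone across the six candidates. Every late complete iteration in coordinate $i$ is then an expansion. Since $q\le1/3$, the law of large numbers gives $\sigma_i\to\infty$, which is impossible. Thus $J$ is empty and $y=x^*$. ∎

## 4 SHARPNESS OF THE THRESHOLD

When $\kappa>1/\gamma$, a contraction at high curvature can raise $f$ by more than the matching expansion at low curvature lowers it. We spend the difference on traveling between the two places.

Call a pair of distinct points $(y,y')$ a *neutral step* for $g$ if $y'$ is the unique best of the six points $y\pm D(y'-y)$, $D\in\{\gamma,1,1/\gamma\}$. This is an open condition. For strictly convex $g$ it holds whenever $y'$ minimizes $g$ on the line through the two points.

**Lemma 2** *Let $g:\mathbf R^3\to\mathbf R$ be strongly convex with Lipschitz gradient. If $g(a)>g(b)$, then a finite chain of neutral steps leads from $a$ to $b$.*

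**Proof.** Take a line on which $b$ minimizes $g$, and a point $b'$ on it with $g(b')=g(a)$. Then $(y,b)$ is a neutral step for all $y$ near $b'$, so it suffices to approach $b'$. Work in a plane containing $a,b,b'$, and let $o$ minimize $g$ in that plane.

Start at $a$. From the current point $y$, move counterclockwise about $o$ along a tangent to the level curve $g=g(y)-\epsilon$, and stop at the point of tangency. This is a neutral step, and its length lies between two constant multiples of $\sqrt\epsilon$. While the level exceeds $(g(a)+g(b))/2$, the tangents stay a fixed distance from $o$ and the points stay bounded. Each step therefore turns about $o$ by at least a constant multiple of $\sqrt\epsilon$.

A full turn takes $O(\epsilon^{-1/2})$ steps and lowers $g$ by $O(\sqrt\epsilon)$. As $\epsilon\to0$, some vertex of the chain therefore approaches $b'$. ∎

**Theorem 2** *For every $\kappa>1/\gamma$ there are a dimension $n$, a function $f$ and a periodic admissible order with the following properties. The function is $C^\infty$ and strongly convex, has Lipschitz gradient, and satisfies Assumption 1. For a nonempty open set of initial values, the iterates of Algorithm C with $\lambda=\infty$ are periodic and do not converge.*

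**Proof.** Choose $\kappa_1\in(1/\gamma,\kappa)$ and a small $\epsilon>0$ with $\kappa_1+\epsilon\le\kappa(1-2\epsilon)$. Let $\chi''$ be smooth, even and compactly supported, with integral zero, with values in $[-\epsilon,\kappa_1-1]$, and equal to $\kappa_1-1$ on $[-5,5]$. Set $\chi(0)=\chi'(0)=0$. Then $\chi$ and $\chi'$ are bounded. Define the even function
$$g(r,u,z)=\tfrac12(r^2+u^2+z^2)+\chi(r)\sin^2\frac{\pi u}{2U}.$$
For large $U$, the eigenvalues of its Hessian lie in $[1-2\epsilon,\kappa_1+\epsilon]$.

Choose $\delta>0$ with $(1+2\delta)/\gamma<\kappa_1(1-2\delta)$, and consider two searches in the direction $(1,0,0)$.

- From $p_0=(-\delta,U,0)$ with step length $1/\gamma$, the unique best move is the contraction to $p_1=(1-\delta,U,0)$. It raises $g$ by $\kappa_1(1-2\delta)/2$.
- From $p_2=(\frac12(1+1/\gamma)+\delta,0,z)$ with step length $1$, the unique best move is the expansion to $p_3=p_2-(1/\gamma,0,0)$. It lowers $g$ by $(1+2\delta)/(2\gamma)$.

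The rise exceeds the fall, so for large $U$ we can choose $z$ with
$$g(p_0)<g(p_3)<g(p_2)<g(p_1).$$
Lemma 2 gives chains of neutral steps from $p_1$ to $p_2$ and from $p_3$ to $-p_0$. Let $M$ be the matrix whose first column is $(1,0,0)^T$ and whose other columns are the steps of these chains.

Run the algorithm on $g(p_0+Mx)$ from $x=0$, with $\sigma_1=1/\gamma$ and all other step lengths equal to $1$. One sweep visits coordinate 1, the coordinates of the first chain, coordinate 1 again, and the coordinates of the second chain. This takes $p_0+Mx$ from $p_0$ to $-p_0$ and restores every step length. Since $g$ is even, the next sweep makes exactly the opposite moves, and $x$ returns to its initial value.

Only finitely many comparisons determine these two sweeps, and all are strict. The same choices are therefore made on
$$f(x)=g(p_0+Mx)+\eta|x|^2$$
for small $\eta>0$, and from all nearby initial values. The moves still cancel in pairs. The bounds on the Hessian of $g$ give Assumption 1 and the remaining properties. ∎

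## 5 DIVERGENCE UNDER THE RANDOM ORDER

The cycle above depends on its order, and one incomplete iteration can break it. The next example withstands both sources of randomness.

**Theorem 3** *There are a dimension $n$ and a strongly convex $f\in C^\infty(\mathbf R^n)$, depending only on $\gamma$, and a finite $\lambda_1$, depending only on $\gamma$ and $\nu$, with the following properties. Run Algorithm C in the random order, with all initial step lengths equal to $1$ and $\lambda_1\le\lambda\le\infty$.*

1. *For every $\eta>0$ there is an $x_0$ from which $\liminf_t|x_t|/t>0$ with probability at least $1-\eta$.*
2. *If $\lambda$ is finite, this event has positive probability from every $x_0$.*

### 5.1 THE FUNCTION

Most coordinates are divided into groups, and group $g$ controls a linear form $r_g$. This form moves cheaply in an interval $[-v,v]$, with different coordinates pulling it toward different targets. Occasionally a coordinate has a step too long to fit, and $r_g$ is forced outside. With many groups, some form is nearly always outside, and then increasing $v$ lowers $f$. Thus $v$ keeps growing, although $f\to\infty$ as $v\to\infty$.

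Fix $w,c,C$ from Lemma 1 with $\kappa=1$, and put
$$c_1=\frac c2\Big(\frac{\gamma}{20}\Big)^2,\quad C_1=\frac{41C^2}{c},\quad \epsilon=\min\Big(\frac1{24},\frac{c_1}{12C_1}\Big),\quad \beta=\frac{\min(2\gamma-1,1-\gamma)}{20}.$$

There are three *control coordinates* $y_b$, $b\in\{-1,0,1\}$, with step lengths $\sigma_b$. Let
$$\rho=y_{-1}+y_0+y_1,\qquad v=y_1-y_{-1}.$$

There are also $G$ identical groups of $k$ coordinates $x_{g,i}$, so $n=3+Gk$. Coordinate $i$ of a group has a *scale* $\ell_i\in[1,1/\gamma]$ and a *target* $a_i$, and $r_g=\sum_i\ell_ix_{g,i}$. Choose a finite set $\mathcal L\subset[1,1/\gamma]$ such that every interval $[z,(1+\beta)z]$ with $z>0$ contains some $\ell\gamma^j$ with $\ell\in\mathcal L$ and $j\in\mathbf Z$. A group consists of the following classes, each with $m=\lceil24/\epsilon\rceil$ coordinates:

- a *left* class of scale $1$, with targets in $[-1+2\beta,-1+3\beta]$;
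- for each $\ell\in\mathcal L$, a *middle* class of scale $\ell$, with targets in $[0,\beta]$;
- for each $\ell\in\mathcal L$, a *right* class of scale $\ell$, with targets in $[1-3\beta,1-2\beta]$.

Take the $k$ targets distinct, and choose $\theta\in(0,\beta]$ so that they are more than $10\theta$ apart. The number $G$ is fixed in Lemma 7, in terms of the constants chosen so far. Put
$$K=2/\sqrt\theta,\qquad\alpha=c_1/(8n),\qquad\Lambda=2/\alpha .$$

For any number $d$ of arguments, let $h$ be the convolution of $\max(z_1,\dots,z_d)$ with a smooth even density supported in $(-\frac12,\frac12)^d$. This function is convex, is at least the maximum, and is nondecreasing and 1-Lipschitz in each argument. It does not depend on an argument that lies at least $1$ below another. It equals $z_1$ when $z_1$ exceeds all other arguments by at least $1$.

With $\langle x\rangle=\sqrt{1+|x|^2}$, define
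$$\Omega=\tfrac12\rho^2+2h(v,r_1,-r_1,\dots,r_G,-r_G)-v,$$
$$\Gamma=\sum_g\Big(K\sqrt{1+r_g^2+K^2v^2}-\sum_ia_i\ell_ix_{g,i}\Big),$$
$$f=h\big(e^{\Lambda\Omega}+\Gamma,\ \langle x\rangle\big)+\tfrac\theta4\langle x\rangle .$$
Note that $\Omega\ge v$ and that $\Gamma$ is convex and Lipschitz.

The function $f$ is smooth, satisfies $f\ge\langle x\rangle$, and has a positive definite Hessian. On each sublevel set the least eigenvalue of the Hessian is bounded below. Hence $\psi\circ f$ is strongly convex if $\psi$ is smooth, increasing and convex and $\psi'$ grows fast enough. The algorithm behaves identically on $\psi\circ f$ and $f$, so we analyze $f$.

### 5.2 PRELIMINARY ESTIMATES

Fix any point $\bar x$. Obtain $x_0$ from it by adding a large integer to $y_1$ and subtracting the same integer from $y_{-1}$. Write $v_t=v(x_t)$. Below, $o(1)$ refers to $v_0\to\infty$, uniformly in time and in $\lambda\ge\lambda_1$. We impose finitely many upper bounds on $q$, all independent of $\bar x$ and $v_0$, and these define $\lambda_1$. Let
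$$Q=\tfrac12\rho^2+w\sum_b\sigma_b^2,\qquad \tau=\inf\{t:\ v_t<v_0/2+\alpha t\ \text{ or }\ Q_t>v_0+t\}.$$
Our goal is to show that $P(\tau=\infty)=1-o(1)$.

Before $\tau$, the control step lengths are $O(\sqrt{v_0+t})$, so every candidate has $v=(1+o(1))v_t$. We say that there is an *overshoot* at time $t$ if $\max_g|r_g|\ge(1+\beta/2)v_t$.

**Lemma 3** *Let $v_0$ be large and $t<\tau$.*

*(a) Let $|V/v_t-1|\le\theta/4$. Along the line of a group coordinate $x_{g,i}$, write $f/V=\varphi(u)$ with $u=r_g/V$. Then*
$$|\varphi'(u)-(u-a_i)|<\theta\qquad\text{for }|u|\le1-\beta. \tag{1}$$
*In particular, $\varphi$ strictly decreases on $(-\infty,a_i-\theta]$ and strictly increases on $[a_i+\theta,\infty)$.*

*(b) In a complete iteration in $y_b$, the selected candidate minimizes each of $\rho^2/2$ and $\rho^2/2-v$ over the candidates up to an error $9\sigma_b$. During an overshoot the second error is $o(1)\sigma_b$. Moreover, during an overshoot, $\partial f/\partial y_b$ has the sign of $\rho-b$ wherever $|\rho-b|\ge1/20$ on the segment spanned by the candidates.*

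**Proof.** Step lengths are at most $2^t$. Thus the candidates, and the points in (1), have norm $O(v_0+2^t)$. They also have $v\ge v_t/2$, so $e^{\Lambda\Omega}\ge e^{\Lambda v_0/4+t}$. Near these points and the segments between them, therefore,
$$f=e^{\Lambda\Omega}+\Gamma+\tfrac\theta4\langle x\rangle. \tag{2}$$

(a) If $|u|\le1-\beta$, then $|r_g|\le v-1$, and $\Omega$ does not depend on $r_g$. The derivative $Kr_g/\sqrt{1+r_g^2+K^2v^2}$ is within $K^{-2}=\theta/4$ of $r_g/v$, which is within $\theta/4$ of $u$. The last term of (2) contributes at most $\theta/4$. This proves (1), and convexity gives the monotonicity.

(b) The last two terms of (2) are Lipschitz, while $e^{\Lambda\Omega}\to\infty$ uniformly. Hence the selected candidate minimizes $\Omega$ up to $o(1)\sigma_b$. Any two candidates are less than $4\sigma_b$ apart, and both $2h$ and $2h-v$ are 2-Lipschitz in $v$. This gives the errors $9\sigma_b$. During an overshoot, the term $h$ in $\Omega$ is constant on the segment, so $\partial\Omega/\partial y_b=\rho-b$. The remaining claims follow. ∎

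**Lemma 4** *$E\,Q_{t\wedge\tau}^4=O(1+t)$, uniformly for large $v_0$.*

**Proof.** Only control moves change $Q$. For a move in $y_b$, put $X=\sigma_b^2+\sigma_b|\rho|=O(Q)$. By Lemma 1, the move changes $Q^4$ by $O(XQ^3)$.

Suppose that $\sigma_b+|\rho|\ge9C/c$. By Lemmas 1 and 3, a complete iteration lowers $Q$ by at least $cX$, and so lowers $Q^4$ by at least $cXQ^3$. For small $q$, the expected change of $Q^4$ is then at most $-cXQ^3/2$.

For any other control coordinate, $X$ is bounded and the change is $O(Q^3)$. If such a coordinate exists, then $\rho$ is bounded. When $Q$ is large, a second control coordinate therefore has $\sigma_b^2\ge Q/(4w)$. It is selected with the same probability, and its negative contribution of order $Q^4$ dominates. Thus the expected change of $Q^4$ is bounded above by a constant before $\tau$. ∎

Markov's inequality and a union bound now give
$$P(Q_t>v_0+t\text{ for some }t\le\tau)=o(1). \tag{3}$$

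We also use the Hájek–Rényi–Chow inequality [4]. For a martingale with $M_0=0$ and increments $d_t$, and for $\delta>0$, it gives
$$P\Big(\sup_t\frac{|M_t|}{v_0+t}>\delta\Big)\le\frac1{\delta^{2}}\sum_t\frac{Ed_t^2}{(v_0+t)^2}.$$
The sum is $o(1)$ whenever $Ed_t^2=O(\sqrt{1+t})$.

Write $A_t\lesssim B_t$ if, with probability $1-o(1)$, we have $A_t\le B_t+o(1)(v_0+t)$ for all finite $t\le\tau$. In such relations we may replace a count of events by the sum of their conditional probabilities.

### 5.3 FREQUENCY OF OVERSHOOTS

We first show that few step lengths are very small. To each coordinate we assign a relative step $s$, an offset $d$ and a threshold $\vartheta$:

| Coordinate | $s$ | $d$ | $\vartheta$ |
|---|---|---|---|
| $x_{g,i}$ | $\ell_i\sigma_{g,i}/v$ | $r_g/v-a_i$ | $\theta$ |
| $y_b$ | $\sigma_b$ | $\rho-b$ | $1/20$ |

A coordinate is *small* if $s\le\gamma\vartheta$, and *blocked* if $|d|\le5\vartheta$. At any time, at most one coordinate per group and at most one control coordinate is blocked. A selection of a coordinate is *irregular* if the coordinate is blocked, if the iteration is incomplete, or if it is a control coordinate and there is no overshoot.

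**Lemma 5** *For any coordinate, let $S_t$ count its selections before time $t$ at which it is small, and let $I_t$ count its irregular selections before time $t$. Then $S_t\lesssim2I_t$.*

**Proof.** Consider a regular selection with $s<\vartheta/\gamma$. The candidates have offsets within $4\vartheta$ of $d$, so these offsets have one sign and exceed $\vartheta$ in absolute value. By Lemma 3, $f$ is strictly monotone across the candidates, and the move is an expansion.

Let $U=\max(0,\log_{1/\gamma}(\vartheta/s))$. A regular selection never raises $U$, and it lowers $U$ by $1$ if the coordinate is small. An irregular selection raises $U$ by at most $1$. Changes in $v$ alter $U$ by $o(1)$ per iteration. Since $U\ge0$ and initially $U=O(\log v_0)$, the number of small regular selections is $\lesssim I_t$. The remaining small selections number at most $I_t$. ∎

Call a group *ready* if each of its classes has a coordinate that is not small. Call a time *good* if at least $G/2$ groups are ready. Let $N_t$ be the number of small group coordinates. For $q\le G/(2n)$, Lemma 5 gives
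$$\frac1n\sum_{j<t}N_j\lesssim2\Big(\frac Gn+q\Big)t\le\frac{3Gt}n .$$
At a time that is not good, $N_j\ge mG/2$. Therefore
$$\#\{j<t:\ j\text{ is not good}\}\lesssim6t/m\le\epsilon t/4. \tag{4}$$

The next lemma supplies the uphill move. One coordinate acquires a step almost as long as the whole interval, and another brings $r_g$ to the middle. Since $\gamma>1/2$, even a contraction of the first coordinate then leaves the interval.

**Lemma 6** *There is an integer $L$, depending only on $\gamma$ and $\theta$, with the following property. Suppose that group $g$ is ready at time $t$, and put $V=v_t$. There is a rule that names the next coordinate of this group from the past history. Suppose that the next $L$ selections in the group follow the rule, are complete, and occur before $\tau$ while $|V/v-1|\le\theta/4$. Then $|r_g|\ge(1+\beta)V$ at some time from $t$ through the last of these moves.*

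**Proof.** Put $u=r_g/V$, and measure steps by $s=\ell_i\sigma_{g,i}/V$. In each class we use one coordinate that initially has $s>\gamma\theta$. We are finished as soon as $|u|\ge1+\beta$. Until then, any coordinate that has moved has $s<3$.

*Returning to the left.* While $u>-1+5\beta$, select the left coordinate. Its line function increases on $[-1+4\beta,\infty)$, so a move to the right must be a contraction. We use the weight $W_\gamma$ of [5]. A contraction to the right changes $u+W_\gamma s$ by $-(1-\gamma)s/4$, and each of the three moves to the left lowers it by at least as much. If $s\le\gamma\beta$, the move is an expansion to the left, so $s$ never falls below $\gamma^2\theta$. Thus a bounded number of selections gives $u\le-1+5\beta$. We call this procedure a *return*. It can be repeated with the same bound.

*Lengthening a step.* Choose a right class whose possible steps include a value $s^*\in[2-11\beta,2-9\beta]$. While its coordinate has $s<s^*$, perform a return and then select it. All six candidates are at most $1-4\beta$, where the line function decreases, so the move is an expansion. After a bounded number of rounds, $s\ge s^*$.

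*Moving to the middle.* Choose a middle class whose possible steps include a value $s^\circ\in[1,1+\beta]$. Repeatedly perform a return and then select its coordinate. After a return, $p=u+s^\circ$ lies in $(-\beta,6\beta]$. Since $1-\gamma\ge20\beta$, every other point $u\pm s^\circ\gamma^j$, $j\in\mathbf Z$, lies outside $(-10\beta,10\beta)$. Integrating (1) gives $\varphi(\pm10\beta)>\varphi(p)$. On these points, therefore, $\varphi$ decreases up to $p$ and increases afterward.

It follows that the move is an expansion if $s<\gamma s^\circ$, a contraction if $s>s^\circ/\gamma$, and a move to $p$ otherwise. After a bounded number of rounds, $|u|\le6\beta$.

*Leaving the interval.* Select the right coordinate once more. Every candidate satisfies
$$|u|\ge\gamma(2-11\beta)-6\beta\ge2\gamma-17\beta>1+\beta .\qquad∎$$

**Lemma 7** *If $G$ is sufficiently large and then $q$ is sufficiently small, the number of times before $t$ without an overshoot is $\lesssim\epsilon t$.*

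**Proof.** Let $T=\lfloor\epsilon n/(4k)\rfloor$, and condition on the history at a good time $j<\tau$. Give each ready group the rule of Lemma 6, extended arbitrarily so that it always names a coordinate. Let $E_g$ be the event that group $g$ is selected at least $L$ times in the next $T$ iterations, and that the first $L$ of these selections follow its rule.

Whatever the past, an iteration selects group $g$ with probability $k/n$, and then follows its rule with probability $1/k$. As $G\to\infty$, the numbers of selections of two given groups tend to independent Poisson variables of mean $\epsilon/4$. Hence $P(E_g)\to p>0$, and $P(E_g\cap E_{g'})\to p^2$ for $g\ne g'$. By Chebyshev's inequality, we can fix $G$, depending only on $\epsilon$, $k$ and $L$, so that some $E_g$ occurs with probability at least $1-\epsilon/4$.

Take $q\le\epsilon/(4T)$, so that all $T$ iterations are complete with probability at least $1-\epsilon/4$. If $j+T<\tau$, then $v=(1+o(1))v_j$ throughout this window. On these events, Lemma 6 shows that some group reaches $|r_g|\ge(1+\beta)v_j$.

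Consider the first time in the window at which a group does so. This is a stopping time, and that group is selected again within the window with probability at most $Tk/n\le\epsilon/4$. If it is not selected again, there is an overshoot at time $j+T$.

Thus the event that $j+T<\tau$ and there is no overshoot at time $j+T$ has conditional probability at most $3\epsilon/4$. Apply the martingale inequality separately to each residue class of $j$ modulo $T$, and add (4). ∎

### 5.4 PROOF OF THEOREM 3

An iteration selects a control coordinate with probability $3/n$, and a blocked one with probability at most $1/n$. Take $q\le1/24$. By Lemma 7, the number of irregular control selections before time $t$ is
$$\lesssim(1+3q+3\epsilon)\frac tn\le\frac{5t}{4n}.$$
By Lemma 5, the number $R_t$ of control selections with $\sigma_b>\gamma/20$ therefore satisfies $t/(2n)\lesssim R_t$.

Now let $Y=Q-v$. Group moves leave $Y$ unchanged. Along a control coordinate, $\rho^2/2-v$ has second derivative $1$. By Lemmas 1 and 3, the expected change of $Y$ when $y_b$ is selected is at most $-c\sigma_b^2+9C\sigma_b$ in general, and at most $-c\sigma_b^2+o(1)\sigma_b$ during an overshoot. In both cases it is at most
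$$-\frac c2\sigma_b^2+C_1\mathbf 1\{\text{no overshoot}\}+o(1).$$
The increments of $Y$ are $O(1+Q)$, so Lemma 4 allows us to apply the martingale inequality. We obtain
$$Y_t-Y_0\lesssim-\frac{c_1t}{2n}+\frac{3C_1\epsilon t}{n}\le-2\alpha t .$$

Now $v_t\ge-Y_t$ and $Y_0=-v_0+O(1)$. Hence, with probability $1-o(1)$,
$$v_t\ge v_0+2\alpha t-o(1)(v_0+t)\ge v_0/2+\alpha t\qquad\text{for all finite }t\le\tau .$$
Together with (3), this excludes both ways in which $\tau$ could be finite. Thus $P(\tau=\infty)=1-o(1)$. Since $|x_t|\ge v_t/2$, the first claim follows.

For finite $\lambda$, any prescribed move has positive probability, because all offspring may coincide. Finitely many neutral moves lead from $\bar x$ to $x_0$ without changing a step length. Since $\bar x$ was arbitrary, the second claim follows. ∎

## 6 DISCUSSION

The authors of [5] suspected that a multidimensional theory would need further assumptions on the objective. For the coordinate-wise ES, our results identify such an assumption. Separability is unnecessary, and a large condition number alone does not prevent convergence. What can prevent it is a change of curvature between a contraction and the expansion that reverses it. For a guarantee that covers all admissible orders and all large populations, including enumeration, the critical factor is $1/\gamma$. We have not settled the case $\kappa=1/\gamma$.

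The two examples have different limitations. The cycle in Theorem 2 is exact only under enumeration. A finite population follows it for $t$ iterations with probability at least $1-tq$, and hence for a time exponential in $\lambda$. Theorem 3 holds for finite populations and for all time, but its dimension is large and its gradient is only locally Lipschitz.

We close with two open problems. The first is the threshold for the random order: it is at least $1/\gamma$, and Theorem 3 shows that the curvature hypothesis cannot simply be dropped, but we do not know whether some finite $\kappa$ permits divergence. The second is the least dimension in which a convex function can defeat every large population.
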